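# Subquadratic Clausal Generators Force Exponential Search in Answer Set Solvers without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some answer set solvers detect unfounded sets natively. Others translate the program into clauses and rely on a satisfiability procedure. We determine how large such a translation must be for backtracking search without learning to keep up with a native solver. We work in the two-layer template of Brochenin, Lierler, and Maratea. For every $\varepsilon>0$ we construct non-disjunctive programs of size $N$, with partial assignments that a native solver refutes in three steps. For every clausal generator of size at most $N^{2-\varepsilon}$, almost all of these assignments take $2^{N^{\Omega(1)}}$ steps to refute. The generator must keep the atoms and stable models of the program and may not depend on the assignment. Its auxiliary atoms, the branching heuristic and the test layer are arbitrary. The exponent 2 is optimal, since a standard quadratic generator simulates the native solver with polynomial overhead. For disjunctive programs, we show that even clausal or non-disjunctive generators of size $2^{N^{1/40}}$ cannot replace unfounded-set checks on partial assignments.

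**Keywords:** Answer Set Programming, Abstract Solvers, Proof Complexity

## 1 Introduction

An answer set solver searches for the stable models of a logic program. It differs from a satisfiability solver in having to exclude *unfounded sets*, that is, sets of atoms that support only each other. The solvers SMODELS and GNT have a propagation rule for this purpose. CMODELS hands a set of clauses to a satisfiability procedure and tests the models that come back. Translation-based solvers encode the whole stability condition in clauses. For a non-disjunctive program of size $N$, size $O(N\log N)$ is enough for this (Janhunen 2004).

Brochenin, Lierler, and Maratea (2015) described solvers without learning by a common template. A solver is given by a *generator* program, the propagators applied to it, and a test layer. They showed that the generate layer of DLV coincides with unit propagation on a clausal form of the completion. Thus the propagators of DLV can be moved into the generator. They also proposed to design new solvers by exchanging these components.

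This raises the question of what a good generator can achieve. Exponential separations between particular solvers are known (Giunchiglia and Maratea 2005). Such a separation concerns one translation, and leaves open whether another compact translation would close the gap.

In this paper we prove lower bounds that hold for all generators of a given size. We count the steps that a solver without learning needs to refute a partial assignment.

1. On some non-disjunctive programs, every solver in the style of CMODELS or DLV with a generator of size $N^{2-\varepsilon}$ needs exponentially many steps where GNT needs three (Theorem 2).
2. A clausal generator of size $O(N^2)$ simulates native refutations for all non-disjunctive programs with polynomial overhead (Proposition 2).
3. On some disjunctive programs the exponential gap persists for clausal and non-disjunctive generators of size $2^{N^{1/40}}$ (Theorem 3).

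The first statement is the main result. The second uses a standard construction, and the third follows from a known bound for monotone circuits. The first cannot be obtained in that way, because the function involved has monotone circuits of quadratic size.

Section 2 gives the preliminaries. Section 3 defines the hard programs and states the lower bound for clauses. Section 4 applies it to the template. Section 5 contains the proofs, and Section 6 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Programs and Unfounded Sets

The complement of a literal $l$ is $\overline l$, and $\overline L=\{\overline l\mid l\in L\}$. We write $[b]=\{1,\dots,b\}$.

A *program* is a finite set of rules $A\leftarrow B$. The head $A$ is a set of atoms, and the body $B$ is a set of literals, with $\mathit{not}\ a$ read as $\neg a$. They are not both empty. A program is *non-disjunctive* if no head has two atoms. Its *size* is the number of occurrences of atoms. A rule is also read as the clause $A\cup\overline B$, and a CNF formula as a program with empty heads. To make an atom $a$ *free* is to add $a\leftarrow \mathit{not}\ a'$ and $a'\leftarrow \mathit{not}\ a$ for a new atom $a'$.

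For a rule $\rho=(A\leftarrow B)$ and $a\in A$, let
$$\mathrm{sup}(a,\rho)=B\cup\overline{A\setminus\{a\}}.$$
The rule *supports* $a$ with respect to a set $L$ of literals if $\mathrm{sup}(a,\rho)\cap\overline L=\emptyset$. A classical model is *supported* if each of its true atoms has a supporting rule. It is *stable* if its true atoms form a minimal model of the reduct. A set $X$ of atoms is *unfounded* on $L$ if every rule $A\leftarrow B$ with $A\cap X\ne\emptyset$ satisfies
$$B\cap\overline L\neq\emptyset,\qquad B\cap X\ne\emptyset,\qquad\text{or}\qquad (A\setminus X)\cap L\neq\emptyset .$$

### 2.2 Abstract Solvers

We recall what we need from Brochenin et al. (2015).

**Propagators.** Given a program and a set $L$ of literals, four conditions produce literals outside $L$.

- *UnitPropagate* gives $l$ if some rule is a clause $C\vee l$ with $\overline C\subseteq L$.
- *AllRulesCancelled* gives $\neg a$ if no rule supports $a$.
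- *BackchainTrue* gives the literals of $\mathrm{sup}(a,\rho)$ if $a\in L$ and no rule other than $\rho$ supports $a$.
- *Unfounded* gives $\neg a$ if $L$ is consistent and $a$ lies in a set unfounded on $L$.

The set $up$ consists of the first condition, $sd$ of the first three, and $sm$ of all four. For $\mathcal P=up,sd,sm$, a *$\mathcal P$-model* is a classical, supported or stable model, respectively.

**Graphs.** The states of the single-layer graph $DPT_{\mathcal P,\Pi}$ are *records*: lists of literals, some marked as decisions. *Propagate* appends a literal given by $\mathcal P$. *Decide* appends an unassigned literal to a consistent record. On an inconsistent record, *Backtrack* replaces the last decision and everything after it by the complement of that decision. If there is no decision, *Conclude* leads to $\mathit{Failstate}$.

The two-layer graph $STT^{\mathcal P,g}_{\mathcal T}(\Pi)$ applies these rules to a generator $g(\Pi)$ that contains all atoms of $\Pi$. When none applies, the record is a complete assignment, called a *candidate*. The test layer $\mathcal T$ may accept it or reject it. A rejection acts like Backtrack or Conclude. We assume nothing else about $\mathcal T$.

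The correctness theorem for the template asks that $(\mathcal P,g)$ be an *approximating pair*. Our lower bounds use only one part of this condition: every stable model of $\Pi$ extends to a $\mathcal P$-model of $g(\Pi)$. Abstract CMODELS uses $up$, abstract DLV uses $sd$, and abstract GNT uses $sm$. The generator of GNT is non-disjunctive, and equals $\Pi$ when $\Pi$ is non-disjunctive.

**Cost.** Let $L$ be a consistent record without decisions. The *cost of $L$* in a graph is the length of a shortest path from $L$, in the generate layer, to $\mathit{Failstate}$. It is infinite if there is no such path. A lower bound on the cost holds for every heuristic.

We start from a record because an unrestricted $g$ could solve $\Pi$ by itself. The record stands for assumptions, or for choices made earlier in the search. Corollary 1 treats runs from the initial state.

### 2.3 Refutation Trees

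Let $F$ be a CNF formula and $S$ a set of literals, thought of as *declared false*. Consider a binary tree in which the two edges below each inner node declare two complementary literals false. A leaf is *closed* if $S$, together with the literals declared false on the path to it, includes a clause of $F$. The tree is a *refutation tree for $(F,S)$* if all its leaves are closed. This is the usual search-tree form of tree-like resolution.

## 3 A Family of Hard Programs

Fix $k\ge3$, let $b$ be a large multiple of $k$, and put
$$n=b^{k^2},\qquad r=8k^2+8,\qquad h=\lfloor b^{1/(8r)}\rfloor .$$

A *patch* is an array $P(i,j)\in[b]$ with $0\le i,j<k$. There are $n$ patches. For $\delta\in\{0,1\}$, a patch $P'$ *$\delta$-follows* $P$ if $P'(i,j)=P(i+\delta,j-1)$ whenever the right side is defined. At most $b^{2k}$ patches $\delta$-follow a given one. We refine patches in three steps.

- A *cell* is a patch together with a *slot* in $[b]$ and a *copy* in $[b]$.
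- A *node* is a cell together with a *row* in $[b]$.
- A *point* is a node together with an *index* in $[b^6]$.

A *label* is a pair $(\delta,i)\in\{0,1\}\times[b]$. A point $x'$ is a *$(\delta,i)$-successor* of $x$ if its row is $i$ and its patch $\delta$-follows that of $x$.

**The program.** Let $c_1,\dots,c_{2b}$ be the labels. For all points $x$, labels $c$ and $c$-successors $x'$ of $x$, the program $\Pi_{k,b}$ has the rules
$$
\begin{aligned}
x&\leftarrow \mathit{src}(x)\\
x&\leftarrow \mathit{port}(x,c_1),\dots,\mathit{port}(x,c_{2b})\\
\mathit{port}(x,c)&\leftarrow x',\ \mathit{link}(x,c,x')\\
\mathit{goal}&\leftarrow x,\ \mathit{snk}(x)
\end{aligned}\tag{1}
$$
and the constraint $\leftarrow \mathit{not}\ \mathit{goal}$. The $\mathit{src}$, $\mathit{snk}$ and $\mathit{link}$ atoms are the *inputs*. They are made free, and so are $b$ further *dummy* atoms. There are at most $2nb^{2k+18}$ link atoms, so for large $b$ the size $N$ of $\Pi_{k,b}$ satisfies
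$$n\le N\le nb^{2k+19}.\tag{2}$$

A set of inputs is *sufficient* if the rules (1) derive $\mathit{goal}$ from it. Every sufficient set, with any values of the dummy atoms, gives a stable model.

**The assignments.** A *colouring* $y$ gives each point a *colour*, which is a label or the symbol $\top$. Let $Y$ be the set of colourings, and let
$$V_y=\{\mathit{src}(x)\mid y(x)\neq\top\}\cup\{\mathit{snk}(x)\mid y(x)=\top\}\cup\{\mathit{link}(x,c,x')\mid y(x)=c,\ y(x')=\top\}.$$
The record $\overline{V_y}$ makes these inputs false.

**Proposition 1.** *For every $y\in Y$, the cost of $\overline{V_y}$ is at most 3 in $DPT_{sm,\Pi_{k,b}}$ and in abstract GNT.*

A CNF formula containing the input atoms is a *relaxation* of $\Pi_{k,b}$ if every sufficient set is the set of true inputs of one of its models.

**Theorem 1.** *Fix $k\geq 3$ and let $b$ be a large enough multiple of $k$. Let $F$ be a relaxation of $\Pi_{k,b}$ with at most $n^2/(2b^6)$ atoms and at most $2^h$ clauses. Then the fraction of $y\in Y$ for which $(F,V_y)$ has a refutation tree with at most $2^h$ leaves is less than $2^{-h}$.*

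**Informal Account of the Proof.** We lay out a derivation of $\mathit{goal}$ along a long, narrow grid with $n$ vertices. A random picture determines the patch of each vertex. A small refutation tree amounts to $h$ nested levels of lookahead, and this lookahead has to work its way along the whole grid.

Nesting alone carries it only a short distance. Hence every stretch of the grid has a single lookahead call whose individual literals locate many grid vertices. Naming that call takes few bits. If $F$ has far fewer than $n^2$ literals, the names yield a short list of guesses of the form "this vertex has this patch". Too many of the guesses are correct for the picture to be random.

## 4 Applications to the Template

**Compact generators.** We can now state the main result.

**Theorem 2.** *For every $0<\varepsilon\le1$ there are $k$ and $\gamma=\Omega(\varepsilon^4)$ such that the following holds for all large multiples $b$ of $k$. Let $\Pi=\Pi_{k,b}$ have size $N$. Let $(\mathcal P,g)$ be an approximating pair with $\mathcal P\in\{up,sd\}$ such that $g(\Pi)$ has size at most $N^{2-\varepsilon}$, and let $\mathcal T$ be any test layer. Then for all but a $2^{-N^\gamma}$ fraction of $y\in Y$, the cost of $\overline{V_y}$ in $STT^{\mathcal P,g}_{\mathcal T}(\Pi)$ is at least $2^{N^\gamma}$.*

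The function $g$ need not be modular or efficiently computable. For runs from the initial state, we ask that it leave added constraints unchanged. Let $C_y=\{\leftarrow a\mid a\in V_y\}$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $g(\Pi\cup C_y)=g(\Pi)\cup C_y$ for all $y$. Then for some $y$, every path from the initial state to $\mathit{Failstate}$ in $STT^{\mathcal P,g}_{\mathcal T}(\Pi\cup C_y)$ has length at least $2^{N^\gamma}$. Abstract GNT has such a path of length at most $N+3$ without decisions.*

**Quadratic generators.** The exponent 2 in Theorem 2 cannot be increased.

**Proposition 2.** *Let $\Pi$ have size $N$. Let $\mathcal P=sd$, or let $\mathcal P=sm$ and $\Pi$ be non-disjunctive. There is an approximating pair $(up,g)$ with the following properties.*

1. *The size of $g(\Pi)$ is $O(N)$ for $sd$ and $O(N^2)$ for $sm$.*
2. *The cost of any record over the atoms of $\Pi$ in $STT^{up,g}_{\mathcal T}(\Pi)$ is at most $O(N^2)$ times its cost in $DPT_{\mathcal P,\Pi}$.*

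**Disjunctive programs.** The test layer sees only complete candidates. For disjunctive programs, even very large generators cannot make up for this.

**Theorem 3.** *There are disjunctive programs $\Pi$ of arbitrarily large size $N$, each with a family of records, such that the following holds.*

1. *Every record of the family has cost at most $N$ in $DPT_{sm,\Pi}$, by a path with no decision and one use of Unfounded.*
2. *Let $(\mathcal P,g)$ be an approximating pair with $\mathcal P\in\{up,sd\}$, or with $\mathcal P=sm$ and $g(\Pi)$ non-disjunctive. If $g(\Pi)$ has size at most $2^{N^{1/40}}$, then for every $\mathcal T$ some record of the family has cost at least $2^{N^{1/40}}$ in $STT^{\mathcal P,g}_{\mathcal T}(\Pi)$.*

## 5 Proofs

### 5.1 Proof of Proposition 1

Let $X$ consist of $\mathit{goal}$ and of the atoms $x$ and $\mathit{port}(x,y(x))$ for all points with $y(x)\ne\top$. Every rule of (1) with its head in $X$ has a body atom in $X\cup V_y$. So $X$ is unfounded on $\overline{V_y}$. Unfounded gives $\neg\mathit{goal}$, UnitPropagate gives $\mathit{goal}$, and Conclude applies. ∎

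### 5.2 Proof of Theorem 1

Let $s\le n^2/b^6$ be the number of literals over the atoms of $F$. Put
$$K=h^2,\quad D=h^4,\quad m=hDK,\quad \Delta=2K(h+2),$$
$$J=\Delta+(DK+1)(m+1),\qquad w=(h+1)J.$$
Asymptotic notation refers to $b\to\infty$ with $k$ fixed. We have
$$\log b=o(h),\qquad w=O(h^{14})=o(b),\qquad (2K^2)^r\le b.\tag{3}$$

#### Nested lookahead

Following Kullmann (1999), define operators on sets of literals by $\Gamma_0(S)=S$ and
$$\Gamma_j(S)=S\cup\{l\mid \Gamma_{j-1}^s(S\cup\{\overline l\})\text{ includes a clause of }F\}.$$
The superscript denotes iteration. Each $\Gamma_j$ is monotone, and $\Gamma_j^s(S)$ is a fixpoint of $\Gamma_j$.

**Lemma 1.** *If $(F,S)$ has a refutation tree with fewer than $2^{j+1}$ leaves, then $\Gamma_j^s(S)$ includes a clause of $F$.*

*Proof.* We use induction on the tree. The case of one leaf is clear. Otherwise $j\geq1$, and one subtree of the root has fewer than $2^j$ leaves. Say its edge declares $\overline l$ false. Then $l\in\Gamma_j(S)$. The other subtree shows that $\Gamma_j^s(S\cup\{l\})$ includes a clause, and this set is contained in $\Gamma_j^{s+1}(S)=\Gamma_j^s(S)$. ∎

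We name the sets that occur in computing $\Gamma_h^s(V_y)$, as functions of $y$.

- The function $y\mapsto V_y$ is the *base of rank $h$*.
- If $E$ is a base of rank $j$ and $0\le e\le s$, then $\Gamma_j^eE$ is a *stage of rank $j$*. The list $\Gamma_j^0E,\dots,\Gamma_j^eE$ is a *segment*.
- If $E$ is a stage of rank $j\ge1$ and $l$ is a literal, then $E+\overline l:y\mapsto E(y)\cup\{\overline l\}$ is a base of rank $j-1$.

There are at most $(s+1)^{2h+2}$ segments, and at most as many stages.

An *event* is a subset of $Y$. Halve $F$ repeatedly down to single clauses. This takes at most $h$ rounds and gives at most $2^{h+1}$ *parts*, including $F$. Let $\mathcal R$ consist of the empty event and, for all stages $E$, literals $l$ and parts $F'$, the events
$$[l\in E]=\{y\mid l\in E(y)\},\qquad [F',E]=\{y\mid E(y)\text{ includes a clause of }F'\}.$$
By (3), both $|\mathcal R|$ and the number of segments are at most $2^{O(h\log b)}\le2^K$.

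Let $R^*\in\mathcal R$ be the event that $\Gamma_h^s(V_y)$ includes a clause of $F$. **Assume that Theorem 1 fails.** By Lemma 1, $R^*$ then has density at least $2^{-h}$ in $Y$.

#### From events to decision trees

A *selector* $\xi$ chooses one point $\hat u=(u,\xi(u))$ of each node $u$. A *position* is a partial colouring of nodes. Given $\xi$, we identify it with a partial colouring of the selected points.

Our decision trees query colours of nodes and have accepting and rejecting leaves. A leaf is identified with the position that leads to it. The next lemma is a lifting statement in the style of Garg et al. (2018) and Lovett et al. (2022).

**Lemma 2.** *There are a selector and decision trees $\mathrm{tree}(R)$, for $R\in\mathcal R$, of depth at most $K$ with the following properties.*

(a) *$\mathrm{tree}(R^*)$ is a single accepting leaf, and $\mathrm{tree}(\emptyset)$ has no accepting leaf.*

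(b) *Let $R\subseteq R_1\cup R_2$, and let $\lambda,\lambda_1,\lambda_2$ be leaves of the respective trees with a common extension. If $\lambda$ accepts, then $\lambda_1$ or $\lambda_2$ accepts.*

(c) *If no $y\in R$ has $y(\hat u)=c$, then every accepting leaf of $\mathrm{tree}(R)$ gives $u$ a colour different from $c$.*

*Proof.* Let $q=2b+1$ be the number of colours. The letters $\beta,\beta'$ denote partial colourings of at most $3K$ points.

*Cleaning.* Start with $Y^*=Y$. Suppose that, for some $R$ and $\beta$, the extensions of $\beta$ in $R\cap Y^*$ form a nonempty set of density at most $2^{-b}$ in $Y$. Delete them from $Y^*$, and repeat while possible. Each of the $2^{O(K\log b)}$ pairs $(R,\beta)$ is used at most once. So the deleted density is below $2^{-h}$, and $R^*\cap Y^*\neq\emptyset$.

Say that $\beta$ *kills* $R$ if it has no extension in $R\cap Y^*$. Suppose that $\beta$ does not kill $R$. A *killer over $\beta$* is an inclusion-minimal $\beta'$, on points that $\beta$ leaves uncoloured, such that $|\beta\cup\beta'|\le3K$ and $\beta\cup\beta'$ kills $R$.

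*There are at most $(qb^3)^j$ killers over $\beta$ of size $j$.* This is a robust sunflower argument (Rossman 2014; Alweiss et al. 2021). Suppose there are more. By averaging, some $y^\circ\in Y$ extends more than $b^{3j}$ of them. Let $\mathcal W$ be the family of their domains.

Take a maximal set $Z$ contained in at least $|\mathcal W|b^{-3|Z|}$ members of $\mathcal W$. Then $|Z|<j$. Put $\mathcal W'=\{W\setminus Z\mid Z\subseteq W\in\mathcal W\}$. By maximality, any set of $i$ points lies in at most a $b^{-3i}$ fraction of the members of $\mathcal W'$.

Sample each point independently with probability $1/(qb)$, and let $\chi$ count the members of $\mathcal W'$ inside the sample. Then
$$\frac{\mathbb E[\chi^2]}{\mathbb E[\chi]^2}\le\sum_i\binom ji (qb)^ib^{-3i}=\Big(1+\frac q{b^2}\Big)^j\le2 .$$
So $\chi>0$ with probability at least $1/2$. Taking the union of $b$ samples shows that a sample of rate $1/q$ contains a member of $\mathcal W'$ with probability at least $1-2^{-b}$.

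Choose a random extension of $\beta\cup y^\circ|_Z$. The remaining points on which it agrees with $y^\circ$ form a sample of rate $1/q$. If that sample contains a member of $\mathcal W'$, the extension lies outside $R\cap Y^*$. By the cleaning, $\beta\cup y^\circ|_Z$ therefore kills $R$. This contradicts the minimality of the killers.

*Choice of the selector.* A *chain* for $R$ starts at the empty colouring. Each step takes a killer over the current colouring and colours its domain arbitrarily. Counting step sizes, killers and colours, at most $(2q^2b^3)^j$ chains colour exactly $j$ points. A random selector selects all points of such a chain with probability at most $b^{-6j}$. So some chain for $R$ with $j$ points is selected with probability at most $4^{-j}$.

Since $2^K4^{-K}+1/3<1$, there is a selector that selects no chain with more than $K$ points, for any $R$, and no nonempty chain for $R^*$.

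*The trees.* At a position $\lambda$, the tree of $R$ rejects if $\lambda$ kills $R$. Otherwise it accepts if no killer over $\lambda$ consists of selected points. In the remaining case it queries the domain of such a killer. The choice of the selector gives depth at most $K$ and property (a).

No position of size at most $3K$ that extends an accepting leaf kills $R$. If $\lambda_1$ and $\lambda_2$ both reject in (b), then $\lambda\cup\lambda_1\cup\lambda_2$ kills $R$. If (c) fails for $\lambda$, then $\lambda\cup\{u\mapsto c\}$ is a position that kills $R$. This proves (b) and (c). ∎

The selector and the trees are now fixed. They do not depend on the choices made below.

#### Embedding a grid

Let $T=n/b-1$. The *grid* has the $n$ vertices $v=(i,j)\in\mathbb Z_b\times\{0,\dots,T\}$, where $j$ is the *level* of $v$. The *top vertex* is $(0,T)$. Each $v$ is the tail of two *arcs* $(v,0)$ and $(v,1)$, which have the level of $v$. For $j\ge1$ the head of $(v,\delta)$ is $v_\delta=(i+\delta,j-1)$. Arcs of level 0 have no head.

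A *picture* is a map $\pi:\mathbb Z_b\times\{0,\dots,T+k-1\}\to[b]$. It gives $v=(i,j)$ the patch $P_v(i',j')=\pi(i+i',j+j')$. Note that $P_{v_\delta}$ $\delta$-follows $P_v$.

A picture is *light* if no patch belongs to more than $b$ vertices. We then give the vertices with the same patch distinct slots, in a fixed order. A patch together with a slot is a *site*. An *embedding* is a light picture together with a map $\kappa$ that chooses a copy for each site. It gives the vertices pairwise distinct cells $C_v$, which we call *used*. Let $u^*$ be the node of row 1 in the cell of the top vertex.

An embedding determines the following inputs:

- $\mathit{src}(\hat u)$ for all nodes $u$ of $C_v$, where $v$ has level 0;
- $\mathit{link}(\hat u,(\delta,i),\hat u')$ for all nodes $u$ of $C_v$ and labels $(\delta,i)$, where $v$ has positive level and $u'=(C_{v_\delta},i)$;
- $\mathit{snk}(\hat u^*)$.

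By induction on the level, they derive $\hat u$ for every node $u$ of a used cell. So they are sufficient. Let $z$ be the set of true literals of a model of $F$ with exactly these true inputs. Lemmas 3 to 6 concern an arbitrary embedding and its set $z$.

Let $Q$ be a set of vertices. A vertex is *$Q$-clear* if some path from it to level 0 has no vertex in $Q$. An arc is *$Q$-open* if its tail is outside $Q$ and it has a $Q$-clear head.

**Lemma 3.** *Let $Q\subseteq Q'$ with $|Q'|\le m$, and let all vertices of $Q'\setminus Q$ have level below $\theta$, where $\theta\ge0$. Then every $Q$-open arc of level at least $\theta+m+1$ is $Q'$-open.*

*Proof.* The tail is outside $Q'$. Let $S_i$ be the set of vertices reached from the head by paths of length $i$ that avoid $Q'$. The first $m$ steps of a path avoiding $Q$ also avoid $Q'$, so $S_0,\dots,S_m$ are nonempty.

A nonempty set $S$ within one positive level has at least $\min(b,|S|+1)$ successors. By induction, as long as the earlier sets are nonempty, $|S_i|$ is at least $\min(b,i+1)$ minus the number of vertices of $Q'$ on the $i$ levels below the head. For $i\ge m$ this is positive, because $m<b$. So level 0 is reached. ∎

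Suppose a position gives the label $(\delta,i)$ to a node of $C_v$. We then say that it *occupies* the arc $(v,\delta)$ and, if $v$ has positive level, that it *points to* the node $(C_{v_\delta},i)$. We use four further terms.

- A position is *coherent* if it gives $\top$ neither to $u^*$ nor to a node to which it points.
- It is *$(p,Q)$-safe* if it is coherent and every arc it occupies is $Q$-open and has level at least $p$.
- An event is *$(p,Q)$-absent* if no accepting leaf of its tree is $(p,Q)$-safe.
- A stage $E$ is *$(p,Q)$-sound* if $[l\in E]$ is $(p,Q)$-absent for every $l\in z$.

Restrictions of safe positions are safe. Absence and soundness are preserved when $p$ or $Q$ grows.

**Lemma 4.** *The base of rank $h$ is $(1,\emptyset)$-sound.*

*Proof.* For $l\in z$, the event $\{y\mid l\in V_y\}$ is empty unless $l$ is one of the inputs listed above. In that case apply Lemma 2(c). For a $\mathit{src}$ atom, every accepting leaf occupies an arc of level 0. For a $\mathit{link}$ or $\mathit{snk}$ atom, every accepting leaf is incoherent. ∎

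**Lemma 5.** *Let the top vertex be $Q$-clear, and let $p\ge1$.*

(a) *Let $R\subseteq R_1\cup R_2$ be events in $\mathcal R$, and let $p+2K\le T+1$. If $R_1$ and $R_2$ are $(p,Q)$-absent, then $R$ is $(p+2K,Q)$-absent.*

(b) *Let $p'=p+2K(h+1)\le T+1$. If $E$ is $(p,Q)$-sound, then $[F,E]$ is $(p',Q)$-absent.*

*Proof.* Let $1\le\theta\le T$, and let $\lambda$ be a $(\theta+1,Q)$-safe position with fewer than $b$ nodes. We show that $\lambda$ extends to any new node $u$ as a $(\theta,Q)$-safe position.

If $u\ne u^*$ and $\lambda$ does not point to $u$, give $u$ the colour $\top$. Otherwise $u$ lies in $C_v$ for a $Q$-clear vertex $v$ of level at least $\theta$. Choose a $Q$-open arc $(v,\delta)$ and a row $i$ such that $(C_{v_\delta},i)$ is uncoloured. Give $u$ the label $(\delta,i)$.

For (a), suppose $\mathrm{tree}(R)$ has a $(p+2K,Q)$-safe accepting leaf. Starting from it, answer the at most $2K$ queries of the trees of $R_1$ and $R_2$ in this way. This is possible because $3K<b$. We reach two $(p,Q)$-safe leaves. One of them accepts by Lemma 2(b), a contradiction.

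For (b), each clause $C$ of $F$ contains some $l\in z$, and $[\{C\},E]\subseteq[l\in E]$. Apply (a) once to this inclusion, and once for each round of halving. ∎

#### Every window has a certificate

Let $\tau=\lfloor T/w\rfloor$, so that $\tau\ge n/b^2$. For $1\le t\le\tau$ put $p_t=1+(t-1)w$. *Window $t$* consists of the levels in $[p_t,p_t+w)$. Level 0 is window 0.

A *$z$-leaf* of a stage $E$ is an accepting leaf of $\mathrm{tree}([l\in E])$ for some $l\in z$. A $z$-leaf of a segment is a $z$-leaf of one of its stages.

A *certificate* for window $t\ge1$ is a segment together with a set $X$ of arcs such that:

- **(C1)** $X$ contains all arcs of level below $p_t$, and only arcs of level below $p_t+w$.
- **(C2)** Every coherent $z$-leaf of the segment occupies an arc of $X$.
- **(C3)** The segment has coherent $z$-leaves $\lambda_1,\dots,\lambda_D$ that occupy no arc of level below $p_t$, and arcs of $X$ occupied by different $\lambda_i$ have different tails.

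**Lemma 6.** *Every window $t\geq1$ has a certificate.*

*Proof.* Suppose window $t$ has none, and write $p=p_t$. We prove the following by induction on $j\le h$.

> *Claim.* Let $Q$ have at most $(h-j)DK$ vertices, all of level below $p+hJ$. If a base $E$ of rank $j$ is $(p,Q)$-sound, then $\Gamma_j^sE$ is $(p+jJ,Q)$-sound.

Every vertex set in this proof has at most $m$ vertices, all of level below $p+hJ$. By Lemma 3, arcs of level at least $p+hJ+m+1$ are open for such a set. In particular the top vertex is clear. All level bounds below are at most $p+w\le T+1$. So Lemma 5 applies.

The case $j=0$ is trivial. Let $j\ge1$, write $E_e=\Gamma_j^eE$, and put
$$\theta=p+(j-1)J+\Delta,\qquad \theta_0=\theta+DK(m+1),\qquad Q_0=Q .$$
We go through $e=0,1,\dots$ with a counter $i$, initially 0. We maintain that $i<D$ and that $E_e$ is $(p,Q_i)$-sound.

For $l\in z$ we have $\overline l\notin z$, so the base $E_e+\overline l$ is also $(p,Q_i)$-sound. Moreover,
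$$[l\in E_{e+1}]=[l\in E_e]\cup[F,\Gamma_{j-1}^s(E_e+\overline l)].$$
The Claim for $j-1$ and the two parts of Lemma 5 show that $E_{e+1}$ is $(\theta,Q_i)$-sound.

While $i<D$ and $E_{e+1}$ is not $(p,Q_i)$-sound, do the following.

1. Choose a $(p,Q_i)$-safe $z$-leaf $\lambda_{i+1}$ of $E_{e+1}$.
2. Choose $\theta_{i+1}\in\{\theta_i-a(m+1)\mid 0\le a\le K\}$ such that $\lambda_{i+1}$ occupies no arc with level in $[\theta_{i+1},\theta_{i+1}+m]$. This is possible because it occupies at most $K$ arcs.
3. Form $Q_{i+1}$ by adding to $Q_i$ the tails of the arcs of level below $\theta_{i+1}$ that $\lambda_{i+1}$ occupies. Increase $i$.

Throughout, $\theta\le\theta_i\le\theta_0$ and $|Q_i|\le|Q|+iK$.

*Suppose that $i$ reaches $D$.* Take the segment $E_0,\dots,E_{e+1}$. Let $X$ be the set of arcs that have level below $\theta$ or are not $Q_D$-open. Condition (C1) follows from the remark after the Claim. Every stage of the segment is $(\theta,Q_D)$-sound, which is (C2).

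For (C3), consider an arc occupied by $\lambda_i$. It is $Q_{i-1}$-open, so its tail is outside $Q_{i-1}$. If its level is at least $\theta_i$, then its level is at least $\theta_i+m+1$. All vertices of $Q_D\setminus Q_{i-1}$ lie below $\theta_i$, so by Lemma 3 the arc is $Q_D$-open and is not in $X$. Thus the arcs of $X$ occupied by $\lambda_i$ have their tails in $Q_i\setminus Q_{i-1}$. These sets are disjoint. We have found a certificate, contrary to our assumption.

*Hence $i$ stays below $D$,* and $E_s$ is $(p,Q_i)$-sound for the final $i$. The vertices of $Q_i\setminus Q$ lie below $\theta_0$, and $\theta_0+m+1=p+jJ$. By Lemma 3, every $(p+jJ,Q)$-safe position is $(p,Q_i)$-safe. This proves the Claim.

By Lemma 4, the Claim applies to the base of rank $h$ with $Q=\emptyset$. By Lemma 5(b), $R^*$ is then $(p+w,\emptyset)$-absent. But the empty position is safe, and by Lemma 2(a) it is an accepting leaf of $\mathrm{tree}(R^*)$. ∎

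#### Predicting the picture

It remains to find an embedding for which Lemma 6 is impossible. The following definitions refer to no embedding.

A *script* consists of a node $u^\circ$ and segments $\mathcal S_1,\dots,\mathcal S_\tau$. There are at most $4^{K\tau}$ scripts. Given a script, let $\Lambda_t(l)$ be the set of accepting leaves of the trees of $[l\in E]$, for $E$ in $\mathcal S_t$, that do not give $\top$ to $u^\circ$.

There are two kinds of *facts*, where $C,C'$ are cells and $\delta\in\{0,1\}$.

- An *arc fact* $(C,\delta)$ *explains* a position that gives some node of $C$ a label $(\delta,i)$.
- A *link fact* $(C,\delta,C')$ *explains* a position that gives some node of $C$ a label $(\delta,i)$ and gives $\top$ to $(C',i)$.

At most $K^2$ facts explain any leaf. A *table* $U$ is a set of facts, each with a *date* in $[\tau]$.

A script and a table determine a *forest*, with one tree for each literal $l$. The vertices of this tree are sequences $H$ of at most $r$ facts, and the root is the empty sequence. For $|H|<r$, look for the least $t$ such that some $\lambda\in\Lambda_t(l)$ is explained neither by a fact of $H$ nor by a fact of $U$ with date at most $t$. If there is none, $H$ has no children. Otherwise call $t$ the *time* of $H$, and take the first such $\lambda$ in a fixed order. The children of $H$ append one fact that explains $\lambda$. This fact is *stamped* $t$.

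By (3), the forest contains at most $s(2K^2)^r\le sb$ sequences. Its *guesses* are the pairs $(v,P)$ such that, for some $t$, the grid vertex $v$ lies in window $t$ and $P$ is the patch of the cell of an arc fact stamped $t$. A window has $bw\le b^2$ vertices, so there are at most $sb^3\le n^2/b^3$ guesses. A guess is *correct* for a picture if $P=P_v$.

**Lemma 7.** *There is a light picture for which every script and every table with at most $rK\tau$ facts yield fewer than $D\tau/2$ correct guesses.*

*Proof.* Choose the picture uniformly at random. Vertices that are congruent modulo $k$ in both coordinates have independent uniform patches. Among any $a$ vertices, $a'=\lceil a/k^2\rceil$ are congruent. So for any set $Z$ of pairs $(v,P)$,
$$\Pr[\text{at least $a$ pairs of $Z$ are correct}]\le\binom{|Z|}{a'}n^{-a'}\le\Big(\frac{3|Z|}{a'n}\Big)^{a'}.\tag{4}$$
Apply (4) with $a=b$ to the $n$ pairs with a given patch, and sum over the $n$ patches. This shows that the picture is light with probability $1-o(1)$.

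Next apply (4) to the guesses of a forest, with $a=\lceil D\tau/2\rceil$. Here $a'\ge\tau\ge n/b^2$ and $D=K^2$, so the probability is at most $(3/b)^{a'}=b^{-\Omega(K^2\tau)}$. There are $b^{O(1)}$ dated facts. Hence there are only $b^{O(K\tau)}$ choices of script and table, and a union bound finishes the proof. ∎

Fix this picture. A *history* for a script is a sequence of tables $\emptyset=U_0,\dots,U_{K\tau}$ of the following form. The table $U_{i+1}$ adds to $U_i$ exactly $r$ new facts, which form a sequence in the forest of the script and $U_i$. Each new link fact has date 1. Each new arc fact $(C,\delta)$ has date $t$ or $t+1$, where $C$ lies at the site of a vertex of window $t$. Histories do not depend on $\kappa$.

Given $\kappa$, the *true* facts are those of the forms $(C_v,\delta)$ and $(C_v,\delta,C_{v_\delta})$.

**Lemma 8.** *There is a map $\kappa$ for which no history of any script consists of true facts only.*

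*Proof.* Each script has at most $(sK^{2r}2^r)^{K\tau}\le(sb)^{K\tau}$ histories. A used cell is the first entry of at most four true facts. So a history of true facts has at least $rK\tau/4$ distinct first entries, and all of them are used. For a fixed history and a uniformly random $\kappa$, this has probability at most $b^{-rK\tau/4}$. The total probability is at most
$$\big(4sb\cdot b^{-r/4}\big)^{K\tau}<1,$$
because $s\le b^{2k^2}$ and $r/4=2k^2+2$. ∎

**End of the proof of Theorem 1.** Take the embedding given by Lemmas 7 and 8. By Lemma 6 there are certificates $(\mathcal S_t,X_t)$ for $1\le t\le\tau$. Their segments and the node $u^*$ form a script. By (C1), $X_1\subseteq X_2\subseteq\cdots$.

Say that a true link fact *holds* at every time, and that $(C_v,\delta)$ holds at time $t$ if $(v,\delta)\in X_t$. We date each fact by the first time at which it holds. By (C1), these dates are of the kind allowed in a history.

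Let $l\in z$. Every $\lambda\in\Lambda_t(l)$ is explained by a fact that holds at time $t$. Indeed, an incoherent $\lambda$ is explained by a true link fact, and (C2) covers a coherent one.

Let $U$ be a table of true facts dated in this way. In the tree of $l$, follow a branch that always appends a fact holding at the current time. The appended fact is not yet on the branch. It is not in $U$ either, since its date would be at most the current time.

Start with $U=\emptyset$. Whenever the branch of some $l\in z$ reaches length $r$, add its facts to $U$ and rebuild the forest. By Lemma 8 this happens fewer than $K\tau$ times. We end with a table $U$ of fewer than $rK\tau$ facts for which every such branch stops at a sequence that has no time.

Now let $l\in z$ and $\lambda\in\Lambda_t(l)$. Consider the first sequence on the branch of $l$ whose time exceeds $t$ or does not exist. Its facts have stamps at most $t$. Hence $\lambda$ is explained by a fact of $U$ with date $t'\le t$, or by a fact on the branch with stamp $t'\le t$. In both cases the fact holds at time $t'$.

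Apply this to the leaves $\lambda_1,\dots,\lambda_D$ of (C3) for window $t$. Each is coherent, so its fact is an arc fact $(C_v,\delta)$ for an arc $(v,\delta)\in X_{t'}$ that it occupies. This arc has level at least $p_t$. By (C1), $t'=t$ and $v$ lies in window $t$.

By (C3), the $D\tau$ vertices obtained from all windows are distinct. Fewer than $rK\tau\le D\tau/2$ of them come from facts of $U$. Each of the others gives a correct guess $(v,P_v)$. This contradicts Lemma 7. ∎

### 5.3 Proofs of Theorem 2, Corollary 1 and Proposition 2

Let $\Pi'$ be a program of size $M$. Let $\mathcal P\in\{up,sd\}$, or let $\mathcal P=sm$ and $\Pi'$ be non-disjunctive. We define a formula $\mathrm{cnf}_{\mathcal P}(\Pi')$.

For $up$ it consists of the rules of $\Pi'$ and the clauses $a\vee\neg a$ for all its atoms. For $sd$ we add new atoms $\alpha_{a,\rho}$ and the clauses
$$\neg a\vee\bigvee_{\rho}\alpha_{a,\rho},\qquad \neg\alpha_{a,\rho}\vee l\quad(l\in\mathrm{sup}(a,\rho)).$$
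Here and below, $\rho$ ranges over the rules with $a$ in the head. For $sm$ we also add new atoms $a^i$ and $\rho^i$ and, for $1\le i\le M$, the clauses
$$\neg a^0,\qquad \neg a\vee a^M,\qquad\neg a^i\vee\bigvee_\rho\rho^i,\qquad \neg\rho^i\vee l,\qquad\neg\rho^i\vee c^{\,i-1},$$
where $l$ ranges over the body literals of $\rho$ and $c$ over its positive body atoms. The size is $O(M)$ for $up$ and $sd$, and $O(M^2)$ for $sm$.

**Lemma 9.** *Let $F=\mathrm{cnf}_{\mathcal P}(\Pi')$.*

(a) *Every $\mathcal P$-model of $\Pi'$ extends to a model of $F$.*

(b) *Suppose $L$ has finite cost $d$ in $DPT_{\mathcal P,\Pi'}$, or in a two-layer graph whose generate layer applies $\mathcal P$ to $\Pi'$. Then there is a tree for $(F,\overline L)$ with $O(dM^2)$ leaves, of which at most $d$ are not closed. Each of these declares false the complements of all literals of a rejected candidate.*

*Proof.* (a) Make $\alpha_{a,\rho}$ true when $\rho$ supports $a$. Make $a^i$ true when the reduct derives $a$ within $i$ rounds. Make $\rho^i$ true when the body of $\rho$ is true and its positive atoms are derived within $i-1$ rounds.

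(b) Suppose $\mathcal P$ gives $l$ on a record $L'$. We first show that $(F,\overline{L'}\cup\{l\})$ has a refutation tree with $O(M^2)$ leaves. It suffices to reach a conflict by unit propagation on $F$, since each propagated literal costs one leaf.

For UnitPropagate this is immediate. For AllRulesCancelled and BackchainTrue, the atom $a$ is true and every $\alpha_{a,\rho}$ becomes false. For Unfounded with a set $X$, induction on $i$ makes $c^i$ false for all $c\in X$. This conflicts with $\neg a\vee a^M$.

Now follow the path. Keep a current leaf for the current record, and one pending leaf for each of its decisions. Decide splits the current leaf. Propagate splits it and closes one side as above. Backtrack, Conclude and a rejection finish the current leaf and move to the last pending one, if any. A finished leaf either belongs to a rejected candidate or is closed by a clause $a\vee\neg a$. At $\mathit{Failstate}$ no leaf is pending. ∎

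*Proof of Theorem 2.* Put $k=\lceil19/\varepsilon\rceil$ and $\gamma=1/(16r(k^2+2k+19))$. By (2),
$$N^{2-\varepsilon}\le n^2/b^7\qquad\text{and}\qquad N^\gamma=O(\sqrt h).$$
For each assignment $\eta$ to the dummy atoms, let $F_\eta$ be $\mathrm{cnf}_{\mathcal P}(g(\Pi))$ together with unit clauses that fix $\eta$. By Lemma 9(a), $F_\eta$ is a relaxation of $\Pi$. It meets the size bounds of Theorem 1.

Suppose $\overline{V_y}$ has cost below $2^{N^\gamma}$. Lemma 9(b) gives a tree with $O(2^{N^\gamma}N^4)\le2^h$ leaves and fewer than $2^{b-1}$ rejected candidates. At least half of all $\eta$ agree with none of these candidates. For such an $\eta$ the unit clauses close the remaining leaves, so the tree refutes $(F_\eta,V_y)$.

Let $\varphi$ be the fraction of such $y$. By averaging, one $\eta$ works for at least a $\varphi/2$ fraction of $Y$. Theorem 1 gives $\varphi<2^{1-h}\le2^{-N^\gamma}$. ∎

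*Proof of Corollary 1.* The formula for $g(\Pi\cup C_y)$ is the formula for $g(\Pi)$ together with the unit clauses $\neg a$, for $a\in V_y$. Once $V_y$ is declared false, a leaf closed by $\neg a$ is also closed by $a\vee\neg a$. So a short path from the initial state gives a tree as in the preceding proof, and the same count applies. Abstract GNT propagates $\overline{V_y}$ and then follows Proposition 1. ∎

*Proof of Proposition 2.* Let $g(\Pi)=\mathrm{cnf}_{\mathcal P}(\Pi)$ where this is defined, and $g(\Pi)=\mathrm{cnf}_{up}(\Pi)$ otherwise. Stable models of $\Pi$ extend to models of $g(\Pi)$, and models of $g(\Pi)$ satisfy $\Pi$. So $(up,g)$ is an approximating pair with respect to classical models.

A path in $DPT_{\mathcal P,\Pi}$ rejects no candidate, so Lemma 9(b) gives a refutation tree. Remove its splits on atoms that are already assigned, and traverse it depth first. Each inner node takes one Decide. Each leaf takes one Propagate and one Backtrack or Conclude. ∎

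### 5.4 Proof of Theorem 3

We use the following bound of Alon and Boppana (1987). Let $\omega=\lfloor\nu^{1/4}\rfloor$. A monotone circuit on graphs with $\nu$ vertices that accepts all graphs with an $\omega$-clique and rejects all $(\omega-1)$-colourable graphs has size $2^{\Omega(\sqrt\omega)}$.

The program $\Pi$ is a saturation encoding (Eiter and Gottlob 1995). It has $\nu$ free dummy atoms and free atoms $\mathit{edge}(u,v)$ for $u<v$ in $[\nu]$. For all vertices $v$, pairs $u<v$ and $c\in[\omega-1]$ it has the rules
$$\mathit{col}(v,1)\vee\dots\vee \mathit{col}(v,\omega-1)\leftarrow,\qquad \mathit{col}(v,c)\leftarrow \mathit{goal},$$
$$\mathit{goal}\leftarrow \mathit{edge}(u,v),\mathit{col}(u,c),\mathit{col}(v,c),\qquad \leftarrow \mathit{not}\ \mathit{goal}.$$
Its size is $N=\Theta(\nu^{9/4})$. Every graph that is not $(\omega-1)$-colourable gives a stable model, with any values of the dummy atoms. For $y:[\nu]\to[\omega-1]$, let $V_y=\{\mathit{edge}(u,v)\mid y(u)=y(v)\}$. The family consists of the records $\overline{V_y}$.

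*Statement 1.* Propagate $\mathit{goal}$ and all atoms $\mathit{col}(v,y(v))$. The set $\{\mathit{goal}\}\cup\{\mathit{col}(v,c)\mid c\ne y(v)\}$ is then unfounded. So $\mathit{Failstate}$ is reached in $\nu+3$ steps.

*Statement 2.* Suppose all costs are below $2^{N^{1/40}}$. Define $F_\eta$ as in the proof of Theorem 2. For each $y$, at least half of all $\eta$ give a refutation tree for $(F_\eta,V_y)$ with at most $2^j$ leaves, where $j=O(N^{1/40})$. By random choice, a set of $O(\nu\log\nu)$ assignments $\eta$ contains such an $\eta$ for every $y$.

Given a graph, let $V$ be the set of atoms of its non-edges. Reject the graph if, for some chosen $\eta$, the set $\Gamma_j^s(V)$ includes a clause of $F_\eta$. Here $\Gamma_j$ and $s$ are defined from $F_\eta$ as in Section 5.2.

If $y$ is a proper colouring, then $V\supseteq V_y$, and the graph is rejected by Lemma 1 and monotonicity. If the graph has an $\omega$-clique, each $F_\eta$ has a model $z$ disjoint from $V$. By induction on $j$, the operator $\Gamma_j$ preserves disjointness from $z$. So the graph is accepted.

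The definition of $\Gamma_j$ uses only conjunctions and disjunctions of membership statements, over at most $(s+1)^{2j+2}$ stages. Rejection is therefore computed by a monotone circuit in the non-edges, of size $2^{O(N^{1/20})}$. Its De Morgan dual computes acceptance from the edges. The bound of Alon and Boppana is $2^{\Omega(N^{1/18})}$, a contradiction for large $\nu$. ∎

## 6 Conclusions, Future and Related Work

For solvers without learning, we have shown what it costs to move each kind of propagation into a clausal generator. Reasoning about support takes linear size. Unfounded sets of non-disjunctive programs take quadratic size, and any smaller exponent makes the search exponential in the worst case. Unfounded sets of disjunctive programs take exponential size.

The lower bounds do not cover clause learning. We do not know whether general resolution needs nearly quadratically many steps on every polynomial-size relaxation of $\Pi_{k,b}$. We have not optimized $\gamma$. Generators of size $N^{2-o(1)}$ that are smaller than quadratic also remain to be studied.

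**Related work.** Giunchiglia and Maratea (2005) gave non-tight programs that are exponentially hard for CMODELS and easy for SMODELS. Gebser and Schaub (2013) compared solvers through tableau calculi. These results concern fixed translations or fixed inference rules. Lifschitz and Razborov (2006) ruled out polynomial translations without new atoms, under a complexity assumption. Theorem 2 is unconditional and allows new atoms. Gebser, Janhunen, and Rintanen (2014) showed that the encodings of acyclicity known at the time are either very large or lose propagation. New encodings continue to be developed (Rankooh and Järvisalo 2026).

Bessiere et al. (2009) related polynomial-size encodings of propagators to monotone circuits. Gwynne and Kullmann (2014) extended this connection to stronger forms of propagation. Theorem 3 follows their approach. The approach turns $h$ levels of lookahead on $s$ literals into a circuit of size $s^{O(h)}$, so it gives no exponential bound for a function with small monotone circuits.

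The programs of Section 3 descend from the generation function of Raz and McKenzie (1999). The grid argument is related to the use of pebbling by Ben-Sasson, Impagliazzo, and Wigderson (2004). The idea that a fixed schedule cannot follow a random order appears in Eppstein's (2023) bounds for non-adaptive shortest path algorithms. The new steps here are the certificates of Lemma 6 and their use to predict the picture.
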